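# Stochastic Regularized Dual Averaging Learns at the Statistical Dimension of Its Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic regularized dual averaging (RDA) is designed to exploit a structure-inducing regularizer, yet its general risk bounds gain nothing from that regularizer. We show that, for least squares, one pass of RDA obtains the statistical benefit of an arbitrary convex regularizer or constraint. The cumulative regularization weight is set proportional to the square root of the accumulated squared residuals. The averaged iterate then has excess risk $O(\sigma^2\delta/n)$, plus an $O(1/n^2)$ initialization term. Here $\sigma^2$ is the optimal mean squared error, and $\delta$ is the statistical dimension that governs the regularized batch estimator. The result covers sub-Gaussian features with arbitrary covariance, misspecified models, heavy-tailed labels and unbounded domains, and the algorithm needs neither $\sigma$ nor $n$. The schedule matters: on a sparse problem that our schedule solves with $O(\log d)$ examples, RDA with a constant regularization parameter needs $d^{\Omega(1)}$ examples. These results answer a question of Flammarion and Bach.

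**Index Terms**

Stochastic regularized dual averaging, learning theory, statistical dimension, oracle inequality.

## I. Introduction

MANY learning tasks have far more parameters than examples, and are solvable only because a good model is sparse, low-rank or otherwise structured. For batch estimators, the value of a convex regularizer is well understood. It replaces the dimension $d$ in the least-squares rate $\sigma^2d/n$ by a statistical dimension $\delta$, which can be exponentially smaller [2, 6, 15]. Stochastic regularized dual averaging (RDA) [22] was introduced to use such regularizers while processing one example at a time. It is therefore natural to ask whether RDA obtains the same reduction.

The available general analyses do not show this. Lei, Wang and Yuan [12] studied RDA with time-varying $\ell_1$-regularizers through algorithmic stability. Their rates for convex and smooth losses match those of stochastic gradient descent (SGD). They depend on the smoothness of a single loss, which is typically of order $d$, and they require almost all regularization parameters to be $O(n^{-3/2}d^{-1/2})$. For least squares with any convex regularizer, Flammarion and Bach [9] proved a bound of order $\sigma^2d/n$. They observed that the regularizer gives no statistical improvement in this bound, attributed this to their proof, and left a non-asymptotic improvement open [9, Section 3.1].

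We resolve this question by using the time-varying regularizers of [12] in the opposite way, with the weight placed early instead of late. Our contributions are as follows.

1. We prove an oracle inequality for one pass of RDA with an arbitrary convex regularizer and constraint. Its leading term is $\sigma^2\delta/n$, the order of the error of the corresponding batch estimator. The admissible step size also improves from order $1/d$ to order $1/\delta$.
2. We derive rates for sparse, low-rank and monotone models from this one theorem. Under a low-noise condition the rate becomes $O(1/n^2)$, and restarts give linear convergence.
3. We show that RDA with a constant regularization parameter needs polynomially many examples in $d$ to learn a $1$-sparse model, whatever its tuning. The dimension dependence in [9, 12] is therefore not merely an artifact of the proofs. Projected SGD fails as well.

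**Technical contributions.** A regret or stability analysis charges each step for the squared norm of its gradient noise, which is of order $d$. We avoid this charge with two tools.

The first tool is a *moving dual certificate*. Let $N_t$ be the accumulated gradient noise, $\Lambda_t$ the cumulative weight of the regularizer $r$, and $H$ the feature covariance. RDA cannot distinguish between subgradients of $r$ at a comparator $\mathbf u$. We may therefore choose a different subgradient $p_t$ at each time and write

$$H^{-1/2}(N_t+\Lambda_tp_t)=Y_t+A_t,\tag{I.1}$$

where $Y$ is a martingale. Theorem 1 shows that RDA pays only for the variance of $Y$ and the total variation of $A$. Noise absorbed by $p_t$ costs nothing.

The second tool constructs such a certificate. For Gaussian noise, we take the best subgradient for a future value of the noise and follow its conditional expectation. The actual noise is not Gaussian, and its scale depends on the iterate and on the current example. We round each residual to a power of two and use a transportation inequality to make it independent of a latent Gaussian feature. The cost of this step does not depend on $d$ (Lemma 8).

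Section II reviews related work and Section III describes the setting. Section IV states the results, and Section V proves the main theorems. Section VI concludes, and the remaining proofs are in the Appendix.

## II. Related Work

**Dual averaging.** Dual averaging is due to Nesterov [13], and its regularized stochastic form to Xiao [22]. The analysis in [9] extends the constant-step theory of averaged SGD [3]. We take from it the idea of measuring dual iterates in the $H^{-1}$-norm. Duchi and Ruan [8] showed that active linear constraints reduce the asymptotic variance. Thresholds that grow nonlinearly in time appear in [7] and in the work of Steinhardt, Wager and Liang [17]. The latter use a threshold of order $\sqrt t$ and obtain near-optimal sparse rates. Their analysis is specific to the $\ell_1$-norm and assumes bounded gradients and an irrepresentability condition.

**Structured estimation.** The role of the statistical dimension for convex programs was established in [2, 6, 15]. Our schedule is a streaming counterpart of the square-root Lasso [4]. Full-batch projected gradient descent attains comparable sample sizes for general constraints [14], but it revisits the data. In the streaming setting, [10] competes with unregularized empirical risk minimization. The multi-stage methods of [1, 11] attain fast rates for sparsity-type structures by using a mirror map suited to the structure, and they take sparsity and curvature parameters as inputs. We know of no earlier one-pass guarantee of order $\sigma^2\delta/n$ for an arbitrary convex penalty.

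## III. Problem Setup

Let $S=\{\mathbf z_1,\dots,\mathbf z_n\}$ be independent copies of $\mathbf z=(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, and let $\mathcal F_t$ be the $\sigma$-field generated by $\mathbf z_1,\dots,\mathbf z_t$. The population risk is

$$L(\mathbf w)=\tfrac12\mathbb E(\langle\mathbf w,\mathbf x\rangle-y)^2 .$$

We assume that $H=\mathbb E[\mathbf x\mathbf x^\top]$ is invertible, and write $\alpha$ for its largest eigenvalue. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|v\|_H^2=\langle v,Hv\rangle$. Let $\mathbf w^*$ minimize $L$ over $\mathbb R^d$ and put $\sigma^2=2L(\mathbf w^*)$. Then

$$\nabla L(\mathbf w)=H(\mathbf w-\mathbf w^*),\qquad L(\mathbf w)-L(\mathbf w^*)=\tfrac12\|\mathbf w-\mathbf w^*\|_H^2 .$$

Throughout, $\gamma$ is a standard Gaussian vector in $\mathbb R^d$. Unless stated otherwise, $C$ and the constants hidden in $\lesssim$ are absolute.

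### A. Data and Statistical Dimension

**Assumption 1.** There are $K,\kappa\ge1$ such that:

1) $\mathbb Ef(\mathbf x)\le\mathbb Ef(KH^{1/2}\gamma)$ for every convex $f:\mathbb R^d\to\mathbb R$;

2) $\mathbb E(\langle\mathbf w,\mathbf x\rangle-y)^4\le\kappa\,(2L(\mathbf w))^2<\infty$ for every $\mathbf w$.

**Remark 1.** Part 1 holds with $K=1$ for centered Gaussian features, and with $K=\sqrt{\pi/2}$ for independent random signs. More generally, suppose that $\mathbf x$ is centered and $\mathbb P(|\langle v,\mathbf x\rangle|>t\|v\|_H)\le2e^{-t^2/(2K_0^2)}$ for all $v$ and $t>0$. Then Part 1 holds with $K=CK_0$ by [20]. Centering is no restriction, since multiplying $\mathbf z$ by a random sign leaves the loss unchanged. Given Part 1, Part 2 holds with $\kappa=8\max\{\kappa_0,3K^4\}$ whenever $\mathbb E(\langle\mathbf w^*,\mathbf x\rangle-y)^4\le\kappa_0\sigma^4$. We do not assume a linear model or independent label noise.

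Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, and let $r:\mathbb R^d\to\mathbb R$ be convex. For $\mathbf u\in\mathcal W$ and $\epsilon\ge0$, define

$$\partial_\epsilon r(\mathbf u)=\{p:\ r(\mathbf w)\ge r(\mathbf u)+\langle p,\mathbf w-\mathbf u\rangle-\epsilon\ \text{ for all }\mathbf w\in\mathcal W\}.$$

This set is nonempty, closed and convex. It accounts for both the regularizer and the constraint.

**Definition 1** (Statistical dimension). For $\rho>0$, let

$$\delta_\rho(\mathbf u,\epsilon)=\mathbb E\,\mathrm{dist}^2\big(\gamma,\ \rho H^{-1/2}\partial_\epsilon r(\mathbf u)\big).$$

For $H=I$ and $\epsilon=0$, this is the Gaussian squared distance studied in [15]. If also $r=0$, it is the statistical dimension of the tangent cone of $\mathcal W$ at $\mathbf u$ [2]. With no regularizer and no constraint, it equals $d$.

### B. Stochastic Regularized Dual Averaging

**Definition 2** (One-pass stochastic RDA). Let $\mathbf w_1\in\mathcal W$ and $\beta>0$. Let $0=\Lambda_0\le\Lambda_1\le\cdots$, where $\Lambda_t$ is $\mathcal F_t$-measurable. At step $t$, compute the residual $a_t=\langle\mathbf w_t,\mathbf x_t\rangle-y_t$ and the gradient sum $G_t=\sum_{k\le t}a_k\mathbf x_k$. Then set

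$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in\mathcal W}\Big\{\langle G_t,\mathbf w\rangle+\Lambda_tr(\mathbf w)+\frac\beta2\|\mathbf w-\mathbf w_1\|^2\Big\}.\tag{III.1}$$

The output is $\bar{\mathbf w}_n=\frac1n\sum_{t=1}^n\mathbf w_t$. The *square-root schedule* with parameter $\lambda>0$ is

$$\Lambda_t=\lambda\sqrt{V_t},\qquad V_t=\sum_{k\le t}a_k^2.\tag{III.2}$$

This is the generalized RDA of [12], with regularizers $r_k=(\Lambda_k-\Lambda_{k-1})r$ and with each example used once. It needs $O(d)$ memory and one proximal step per example. The classical schedule of [9, 22] is $\Lambda_t=\lambda t$.

## IV. Main Results

For a comparator $\mathbf u\in\mathcal W$, we bound

$$\mathcal E_n(\mathbf u)=\mathbb E[L(\bar{\mathbf w}_n)]-L(\mathbf w^*)+\frac\beta{n^2}\sum_{t=1}^n\mathbb E\|\mathbf w_t-\mathbf u\|^2,$$

which dominates the excess population risk. The effect of the initialization is measured by

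$$I_n(\mathbf u)=\min\Big\{\frac{\beta^2\|\mathbf u-\mathbf w_1\|_{H^{-1}}^2}{n^2},\ \frac{\beta\|\mathbf u-\mathbf w_1\|^2}{n}\Big\}.$$

Table I lists the resulting rates.

TABLE I: Leading term of the excess risk after one pass

| Structure of $\mathbf w^*$ | Regularizer or constraint | Condition on $H$ | Leading term |
|---|---|---|---|
| arbitrary | any convex | none | $\sigma^2(\delta+1)/n$ |
| $s$-sparse | $\ell_1$-norm | compatibility constant $\phi$ | $\sigma^2s\log(2d)/(\phi^2n)$ |
| $m\times m$, rank $k$ | nuclear norm | $\mu I\preceq H\preceq I$ | $\sigma^2km/(\mu n)$ |
| monotone, $k$ pieces | monotone cone | $\mu I\preceq H\preceq I$ | $\sigma^2k\log(ed/k)/(\mu n)$ |

### A. Risk Bounds from Dual Certificates

Let $N_t=G_t-\sum_{k\le t}\nabla L(\mathbf w_k)$ be the accumulated noise.

**Definition 3** (Dual certificate). A dual certificate for $(\mathbf u,\epsilon)$ consists of $(\mathcal F_t)$-adapted sequences $p_t,Y_t,A_t$ that satisfy Eq. (I.1), where $p_t\in\partial_\epsilon r(\mathbf u)$, $Y$ is a square-integrable martingale, and $Y_0=A_0=0$. Its cost is

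$$\mathcal C_n=\mathbb E\|Y_n\|^2+\mathbb E\Big(\sum_{t=1}^n\|A_t-A_{t-1}\|\Big)^2 .$$

Our first result holds for every schedule and does not use Assumption 1.

**Theorem 1** (Certificate bound). *If $\beta\ge2\alpha$ and $\mathbb E\Lambda_n<\infty$, then every dual certificate for $(\mathbf u,\epsilon)$ gives*

$$\mathcal E_n(\mathbf u)\lesssim L(\mathbf u)-L(\mathbf w^*)+I_n(\mathbf u)+\frac{\mathcal C_n}{n^2}+\frac{\epsilon\,\mathbb E\Lambda_n}{n}.$$

**Remark 2.** A fixed subgradient leads to $Y_t=H^{-1/2}N_t$. Its second moment is typically of order $\sigma^2dt$, which gives the rate $\sigma^2d/n$ of [9]. The improvement below comes from letting $p_t$ move.

### B. Excess Risk under the Square-Root Schedule

In this subsection, Assumption 1 holds and RDA uses Eq. (III.2) with $\lambda=8K\rho$ for some $\rho>0$. For a pair $(\mathbf u,\epsilon)$, we write

$$D=K^2\big(\delta_\rho(\mathbf u,\epsilon)+\log(5\kappa)\big).$$

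**Theorem 2** (Existence of certificates). *For every $\beta>0$, $\mathbf u\in\mathcal W$ and $\epsilon\ge0$, there is a dual certificate with $\mathcal C_n\lesssim D\,\mathbb EV_n<\infty$.*

Combining the two theorems gives our main result.

**Theorem 3** (Excess population risk). *Let $r$ be any convex regularizer and $\mathcal W$ any closed convex set. For every $n\ge1$ and every pair $(\mathbf u,\epsilon)$ with $\beta\ge C\alpha D$, we have*

$$\mathcal E_n(\mathbf u)\lesssim L(\mathbf u)-L(\mathbf w^*)+\frac{D\,L(\mathbf u)}n+I_n(\mathbf u)+\lambda\epsilon\sqrt{\frac{L(\mathbf u)}n}+\frac{\alpha\lambda^2\epsilon^2}{\beta}.$$

*In particular, if $\mathbf w^*\in\mathcal W$ and $\beta\ge C\alpha D$ for the pair $(\mathbf w^*,0)$, then*

$$\mathbb E[L(\bar{\mathbf w}_n)]-L(\mathbf w^*)\lesssim\frac{\sigma^2D}{n}+\frac{\beta^2\|\mathbf w^*-\mathbf w_1\|^2_{H^{-1}}}{n^2}.\tag{IV.1}$$

**Remark 3.** Consider isotropic Gaussian features with independent Gaussian noise. The batch counterpart of our method minimizes $(\sum_i(\langle\mathbf w,\mathbf x_i\rangle-y_i)^2)^{1/2}+\rho r(\mathbf w)$. For small $\sigma$ and a range of $\rho$, its squared error concentrates near $\sigma^2\delta/(n-\delta)$, where $\delta=\delta_\rho(\mathbf w^*,0)$ [15]. The leading term of Eq. (IV.1) has the same order. Thus one pass of RDA matches this estimator up to a constant factor and the initialization term, under much weaker distributional assumptions.

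**Remark 4.** The algorithm does not use $\sigma$, $n$, the size of $\mathbf w^*$, or any lower bound on curvature. It uses $K$ and an upper bound on $\alpha D$. Overestimating $\alpha D$ affects only the $1/n^2$ term of Eq. (IV.1). The corresponding condition in [9, Proposition 3] is $\beta\gtrsim\alpha d$.

We now specialize the result. For a vector with support $J$ of size $s\ge1$, define the compatibility constant $\phi$ by

$$\phi^2=\inf\big\{s\|v\|_H^2/\|v_J\|_1^2:\ v\neq0,\ \|v_{J^c}\|_1\le3\|v_J\|_1\big\}.$$

**Corollary 4.** *Let $\mathbf w_1=0$, and let constants depend on $K$ and $\kappa$. In Parts 1–3, let $\mathcal W=\mathbb R^d$.*

1. *Let $r=\|\cdot\|_1$, $\max_jH_{jj}\le1$ and $\rho^2=32\log(2d)$. If $\mathbf w^*$ is $s$-sparse, then Eq. (IV.1) applies with $D\lesssim s\log(2d)/\phi^2$.*
2. *With the same $r$, $H$ and $\rho$, every $\mathbf w^*$ and every $\beta\ge C\alpha$ satisfy*
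$$\mathcal E_n(\mathbf w^*)\lesssim\frac{\sigma^2}{n}+\sigma\|\mathbf w^*\|_1\sqrt{\frac{\log(2d)}n}+\frac{\alpha\|\mathbf w^*\|_1^2\log(2d)}\beta+\frac{\beta\|\mathbf w^*\|^2}n .$$
3. *Let $r$ be the nuclear norm on $m\times m$ matrices, $\mu I\preceq H\preceq I$ and $\rho=2\sqrt m$. If $\mathbf w^*$ has rank $k\ge1$, then Eq. (IV.1) applies with $D\lesssim km/\mu$.*
4. *Let $r=0$, let $\mathcal W$ be the cone of nondecreasing vectors, and let $\mu I\preceq H\preceq I$. If $\mathbf w^*\in\mathcal W$ takes $k$ distinct values, then Eq. (IV.1) applies with $D\lesssim k\log(ed/k)/\mu$.*

**Remark 5.** Part 1 is the fast rate of the Lasso, and it needs no irrepresentability condition. For well-conditioned $H$ and $s\le\sqrt d$, its leading term matches the minimax lower bound [16]. With $\beta$ of order $\alpha\sqrt{n\log(2d)}$, Part 2 gives a rate of order $\sqrt{\log(2d)/n}$ without any compatibility condition.

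If $\sigma=0$, Eq. (IV.1) decays as $1/n^2$. Restarting RDA from its previous output makes the decay exponential.

**Corollary 5** (Low noise). *Let the conditions of Eq. (IV.1) hold, and let $H\succeq\mu I$. Put $n_0=\lceil C\beta/\mu\rceil$ and assume $n\ge2n_0$. Run RDA on $\lfloor n/(2n_0)\rfloor$ consecutive blocks of $n_0$ examples, and then on the remaining examples. Start each run from the previous output. The final output $\hat{\mathbf w}$ satisfies*

$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_H^2\lesssim\frac{\sigma^2D}n+2^{-n/(2n_0)}\|\mathbf w_1-\mathbf w^*\|_H^2 .$$

For a noiseless problem and $\beta\asymp\alpha D$, every $O(\alpha D/\mu)$ examples therefore halve the error bound, for any convex regularizer.

### C. Lower Bounds for Other Schedules

Let $\mathbf x$ be uniform on $\{-1,1\}^d$ and let $y=c\,x^{(1)}$, where $x^{(1)}$ is the first coordinate and $c\in\{1/2,1\}$. Let $\mathbf w_1=0$. On both problems, Corollary 4 with $\beta\asymp\log d$ gives excess risk $O(\log^2d/n^2)$.

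**Theorem 6** (Constant and late regularization). *Let $r=\|\cdot\|_1$ and $\mathcal W=\mathbb R^d$. Allow $\beta$ in Eq. (III.1) to be replaced by any $\beta_t\in[\beta,\beta\sqrt n]$, where $\beta>0$ is arbitrary. Suppose that either $\Lambda_t=\lambda t$ for some $\lambda\ge0$, or $\Lambda_1\le1/2$ and $\Lambda_n\le n$. If $d\ge Cn^{10}$, then for one of the two values of $c$,*

$$\mathbb P\big(L(\bar{\mathbf w}_n)-L(\mathbf w^*)\ge1/8\big)\ge1/2 .$$

**Remark 6.** The first case is the classical schedule. The second covers the two-phase schedules of [12, Corollary 6], whose first weights are tiny. The question of [9] thus has a two-part answer. For a constraint containing $\mathbf w^*$, their algorithm already attains the statistical dimension, by Theorem 3 with $r=0$. For a penalty it need not, but the square-root schedule does.

It also matters that RDA sums the gradients before projecting.

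**Proposition 7** (Projected SGD). *Let $c=1$ and $n\le d/4$. Run $n$ steps of SGD with Euclidean projection onto the unit $\ell_1$-ball, using arbitrary step sizes. Then every convex combination of the iterates has excess risk at least $1/8$.*

## V. Proofs of the Main Theorems

### A. Proof of the Certificate Bound

Like the refined nonexpansiveness in [12, Lemma 2], the argument starts from the monotonicity of subgradients. We then use a potential in the style of Burkholder [5] to handle $Y$ and $A$ together.

*Proof of Theorem 1.* We may assume $\mathcal C_n<\infty$. Write $\Delta_t=\mathbf w_t-\mathbf u$. With $G_0=0$, Eq. (III.1) holds for all $t\ge0$. Its optimality condition gives

$$\langle G_t+\beta(\mathbf w_{t+1}-\mathbf w_1),\Delta_{t+1}\rangle\le\Lambda_t\big(r(\mathbf u)-r(\mathbf w_{t+1})\big).$$

Since $p_t\in\partial_\epsilon r(\mathbf u)$, it follows that

$$\langle G_t+\Lambda_tp_t+\beta(\mathbf u-\mathbf w_1),\Delta_{t+1}\rangle\le-\beta\|\Delta_{t+1}\|^2+\epsilon\Lambda_t.\tag{V.1}$$

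Write $\mathbf u-\mathbf w_1=b_1+b_2$, where one of the two terms is zero, so that $\beta^2\|b_1\|_{H^{-1}}^2+n\beta\|b_2\|^2=n^2I_n(\mathbf u)$. Define

$$e_t=H^{-1/2}(G_t+\Lambda_tp_t+\beta b_1),\qquad e_t^+=e_t+H^{1/2}\Delta_{t+1},\qquad h_t=\epsilon\Lambda_t+\beta\|b_2\|^2.$$

All three are $\mathcal F_t$-measurable. By Eq. (V.1) and Young's inequality,

$$\langle e_t,H^{1/2}\Delta_{t+1}\rangle\le-\tfrac34\beta\|\Delta_{t+1}\|^2+h_t.$$

Since $\alpha\le\beta/2$, we obtain

$$\|e_t^+\|^2\le\|e_t\|^2-\beta\|\Delta_{t+1}\|^2+2h_t.\tag{V.2}$$

On the other hand, Eq. (I.1) gives

$$e_t=H^{1/2}\sum_{k\le t}(\mathbf w_k-\mathbf w^*)+Y_t+A_t+e_0.\tag{V.3}$$

Hence

$$e_{t+1}=e_t^++(Y_{t+1}-Y_t)+f_{t+1},\qquad f_{t+1}=A_{t+1}-A_t+H^{1/2}(\mathbf u-\mathbf w^*).$$

By induction and Eq. (V.2), $e_t$ and $e_t^+$ are square-integrable. Let $\tau_t=\|e_0\|+\sum_{k\le t}\|f_k\|$, and define

$$\Phi(e,\tau)=\|e\|^2+(\|e\|-2\tau)_+^2-2\tau^2 .$$

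We follow $\Phi$ through the three parts of the update.

1) As a function of $\|e\|^2$, the potential has derivative between $1$ and $2$. Thus Eq. (V.2) gives
$$\Phi(e_t^+,\tau_t)\le\Phi(e_t,\tau_t)-\beta\|\Delta_{t+1}\|^2+4h_t.$$

2) The second term of $\Phi$ is the squared distance to a ball, so $\Phi(\cdot,\tau)$ has a $4$-Lipschitz gradient. Since $Y$ is a martingale,
$$\mathbb E\Phi(e_t^++Y_{t+1}-Y_t,\tau_t)\le\mathbb E\Phi(e_t^+,\tau_t)+2\mathbb E\|Y_{t+1}-Y_t\|^2.$$

3) If $\|e\|$ and $\tau$ both increase at unit speed, then $\Phi$ changes at rate $2q-2q_+\le0$, where $q=\|e\|-2\tau$. Also, $\Phi$ is nondecreasing in $\|e\|$. Therefore $\Phi(e+f,\tau+\|f\|)\le\Phi(e,\tau)$ for all $e$ and $f$.

We sum these inequalities over $t=0,\dots,n-1$. Since $\Phi(e_0,\tau_0)\le0$ and $\Phi(e,\tau)\ge\|e\|^2-2\tau^2$, we get

$$\mathbb E\|e_n\|^2+\beta\sum_{t=1}^n\mathbb E\|\Delta_t\|^2\le2\mathbb E\tau_n^2+2\mathbb E\|Y_n\|^2+4n\,\mathbb Eh_n.$$

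By Eq. (V.3), we have $n\|\bar{\mathbf w}_n-\mathbf w^*\|_H\le\|e_n\|+\|Y_n\|+\tau_n$. Finally,

$$\tau_n\le\beta\|b_1\|_{H^{-1}}+\sum_{t=1}^n\|A_t-A_{t-1}\|+n\|\mathbf u-\mathbf w^*\|_H.$$

Combining the last three bounds and dividing by $n^2$ proves the theorem. □

### B. Construction of the Certificate

We use two classical results.

- **Strassen's theorem** [18]. If integrable random vectors $X,X'$ satisfy $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f$, then they can be coupled so that $\mathbb E[X'\mid X]=X$.
- **Talagrand's inequality** [19]. A random vector $X$ with law $Q$ can be coupled with a standard Gaussian vector $\zeta$ so that $\mathbb E\|X-\zeta\|^2\le2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,I))$.

The next lemma separates a residual from the direction of its gradient.

**Lemma 8.** *Let Assumption 1 hold. Fix $\mathbf w$ and put $a=\langle\mathbf w,\mathbf x\rangle-y$. Using additional randomness, one can construct a scalar $\tilde a$ and standard Gaussian vectors $\gamma,\zeta$ such that:*

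1. *$|\tilde a|\le2|a|$ and $K\,\mathbb E[\tilde a\gamma\mid\mathbf z]=aH^{-1/2}\mathbf x$;*
2. *$\zeta$ is independent of $\tilde a$;*
3. *$\mathbb E[\tilde a^2\|\gamma-\zeta\|^2]\le20\log(5\kappa)\,\mathbb Ea^2$.*

*Proof.* By Strassen's theorem, we can draw $\gamma$ given $\mathbf x$, conditionally independently of $y$, so that $K\,\mathbb E[\gamma\mid\mathbf z]=H^{-1/2}\mathbf x$. If $a=0$, set $\tilde a=0$. If $2^{i-1}<|a|\le2^i$ with $i\in\mathbb Z$, set $\tilde a=2^i\,\mathrm{sign}(a)$ with probability $|a|/2^i$, and $\tilde a=0$ otherwise. We make this choice independently of $\gamma$ given $\mathbf z$. This proves Part 1.

Let $\nu_c=\mathbb P(\tilde a=c)$. If $\nu_c>0$, the law of $\gamma$ given $\tilde a=c$ has density at most $1/\nu_c$ with respect to $\mathcal N(0,I)$. Its relative entropy is therefore at most $\log(1/\nu_c)$. Given $\tilde a=c$ and $\gamma$, draw $\zeta$ from an optimal coupling of this law with $\mathcal N(0,I)$. Then Part 2 holds, and Talagrand's inequality gives

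$$\mathbb E[\tilde a^2\|\gamma-\zeta\|^2]\le2\sum_{c\ne0}c^2\nu_c\log(1/\nu_c).\tag{V.4}$$

Let $\theta^2=\mathbb Ea^2$, which we may assume is positive, and put $q_c=\min\{1,\theta^4/c^4\}$. Since $\log x\le x/e$,

$$\nu_c\log(1/\nu_c)\le\nu_c\log(1/q_c)+q_c/e.$$

Summing two geometric series over $c=\pm2^i$ gives $\sum_cc^2q_c/e\le16\theta^2/(3e)\le2\theta^2$. Next, $\tilde a^2\le4a^2$ implies

$$\sum_{c\neq0}c^2\nu_c\log(1/q_c)\le8\,\mathbb E\big[a^2\log(1+4a^2/\theta^2)\big]\le8\theta^2\log(1+4\kappa).$$

The last step is Jensen's inequality under the probability measure with density $a^2/\theta^2$. Substituting both bounds into Eq. (V.4) proves Part 3. □

The optimal couplings can be chosen measurably in $\mathbf w$ [21, Corollary 5.22]. We may therefore apply the lemma along the trajectory of RDA.

*Proof of Theorem 2.* We first check integrability. Eq. (V.1) with $\mathbf u=\mathbf w_1$ and a fixed $p\in\partial_0r(\mathbf w_1)$ gives $\beta\|\mathbf w_{t+1}-\mathbf w_1\|\le\|G_t\|+\Lambda_t\|p\|$. The data have finite fourth moments, and $\mathbf z_t$ is independent of $\mathbf w_t$. By induction, $\mathbf w_t$, $G_t$ and $\Lambda_t$ are square-integrable.

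*Step 1: reduction to Gaussian increments.* Apply Lemma 8 to each $(\mathbf w_t,\mathbf z_t)$ with fresh auxiliary randomness, and call the result $(\tilde a_t,\gamma_t,\zeta_t)$. Let $\mathcal G_t$ be generated by the data and the auxiliary randomness up to time $t$. Given $\mathcal G_{t-1}$ and $\tilde a_t$, the vector $\zeta_t$ is standard Gaussian. Hence

$$m_t=\tilde a_t(\gamma_t-\zeta_t)-K^{-1}H^{-1/2}\nabla L(\mathbf w_t)$$

is the vector $\tilde a_t(\gamma_t-\zeta_t)$ minus its conditional mean given $\mathcal G_{t-1}$. By Lemma 8,

$$\mathbb E\Big\|\sum_{t\le n}m_t\Big\|^2\le20\log(5\kappa)\,\mathbb EV_n.\tag{V.5}$$

With $B_t=\sum_{k\le t}\tilde a_k\zeta_k$, Part 1 of the lemma also gives

$$H^{-1/2}N_t=K\,\mathbb E\Big[B_t+\sum_{k\le t}m_k\ \Big|\ \mathcal F_t\Big].\tag{V.6}$$

*Step 2: one subgradient martingale for each variance level.* Let $\mathcal P=\rho H^{-1/2}\partial_\epsilon r(\mathbf u)$ and $\delta=\delta_\rho(\mathbf u,\epsilon)$. Let $\pi(x)$ be the projection of $-x$ onto $\mathcal P$, and put $R(x)=x+\pi(x)$. Both maps are $1$-Lipschitz, and $\mathbb E\|R(\gamma)\|^2=\delta$. The vector

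$$\pi_*=\mathbb E\pi(\gamma)=\mathbb ER(\gamma)$$

lies in $\mathcal P$ and satisfies $\|\pi_*\|^2\le\delta$.

Put $v_t=\sum_{k\le t}\tilde a_k^2\le4V_t$. Say that step $t$ has *level* $j\in\mathbb Z$ if $\tilde a_t\ne0$ and $4^{j-1}<v_t\le4^j$. The level is determined by $\mathcal G_{t-1}$ and $\tilde a_t$. Let $\mathcal J_t$ be the set of levels that occur up to time $t$. Then

$$\sum_{j\in\mathcal J_t}2^j\le4\sqrt{v_t}\le8\sqrt{V_t}.\tag{V.7}$$

Let $B_t^j$ and $v_t^j$ be the parts of the sums $B_t$ and $v_t$ that come from steps of level $j$. Note that $v_t^j\le4^j$. Take an independent standard Gaussian vector $\gamma^\circ$, write $\mathbb E^\circ$ for the expectation over it, and define

$$X_t^j=2^{-j}\Big(B_t^j+\sqrt{4^j-v_t^j}\,\gamma^\circ\Big).$$

If step $t$ does not have level $j$, then $X_t^j=X_{t-1}^j$. If it does, then given $\mathcal G_{t-1}$ and $\tilde a_t$, the vector $\tilde a_t\zeta_t+(4^j-v_t^j)^{1/2}\gamma^\circ$ is centered Gaussian with covariance $(4^j-v_{t-1}^j)I$. In both cases, every measurable $f$ of at most quadratic growth satisfies

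$$\mathbb E\big[\mathbb E^\circ f(X_t^j)\mid\mathcal G_{t-1},\tilde a_t\big]=\mathbb E^\circ f(X_{t-1}^j).\tag{V.8}$$

Define

$$\pi_t^j=\mathbb E^\circ\pi(X_t^j)\in\mathcal P,\qquad Z_t^j=\mathbb E^\circ R(X_t^j)-\pi_*=2^{-j}B_t^j+\pi_t^j-\pi_*.$$

By Eq. (V.8), $Z^j$ is a martingale. If $j\notin\mathcal J_t$, then $X_t^j=\gamma^\circ$ and $Z_t^j=0$.

*Step 3: the variance bound.* Let $f(x)=\|R(x)-\pi_*\|^2$, so that $\mathbb Ef(\gamma)\le\delta$. Let $E_{j,t}$ be the event that $t$ is the first step of level $j$. This event is determined by $\mathcal G_{t-1}$ and $\tilde a_t$, and on it $X_{t-1}^j=\gamma^\circ$. Jensen's inequality and Eq. (V.8) give

$$\mathbb E\|Z_n^j\|^2\le\sum_{t=1}^n\mathbb E\big[\mathbb I_{E_{j,t}}\,\mathbb E^\circ f(X_n^j)\big]=\sum_{t=1}^n\mathbb P(E_{j,t})\,\mathbb Ef(\gamma)\le\delta\,\mathbb P(j\in\mathcal J_n).$$

Put $M_t=\sum_{j\in\mathcal J_t}2^jZ_t^j$. It is square-integrable, by Eq. (V.7) and the bound $\|Z_t^j\|\le2^{-j}\|B_t^j\|+\sqrt d$. At most one $Z^j$ changes at each step, so Eq. (V.8) shows that $M$ is a martingale. Orthogonality of martingale increments and Eq. (V.7) then give

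$$\mathbb E\|M_n\|^2=\sum_j4^j\,\mathbb E\|Z_n^j\|^2\le\delta\,\mathbb E\sum_{j\in\mathcal J_n}4^j\le64\,\delta\,\mathbb EV_n.\tag{V.9}$$

*Step 4: assembling the certificate.* Define

$$\tilde\pi_t=\pi_*+\sum_{j\in\mathcal J_t}\frac{2^j}{8\sqrt{V_t}}(\pi_t^j-\pi_*),$$

where the sum is empty if $V_t=0$. By Eq. (V.7), $\tilde\pi_t$ is a convex combination of points of $\mathcal P$. The definition of $Z_t^j$ gives

$$B_t+8\sqrt{V_t}\,\tilde\pi_t=M_t+8\sqrt{V_t}\,\pi_*.\tag{V.10}$$

We now average out the auxiliary randomness and set

$$p_t=\rho^{-1}H^{1/2}\mathbb E[\tilde\pi_t\mid\mathcal F_t],\quad Y_t=K\,\mathbb E\Big[M_t+\sum_{k\le t}m_k\ \Big|\ \mathcal F_t\Big],\quad A_t=8K\sqrt{V_t}\,\pi_*.$$

Since $\mathcal P$ is closed and convex, $p_t\in\partial_\epsilon r(\mathbf u)$. By the tower property, $Y$ is an $(\mathcal F_t)$-martingale. Eq. (I.1) follows from Eqs. (V.6) and (V.10), because $\Lambda_t=8K\rho\sqrt{V_t}$. The total variation of $A$ is at most $8K\sqrt{\delta V_n}$. Together with Eqs. (V.5) and (V.9), this gives $\mathcal C_n\lesssim D\,\mathbb EV_n$. □

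### C. Proof of the Excess Risk Bound

*Proof of Theorem 3.* Write $\mathcal E=\mathcal E_n(\mathbf u)$, which is finite because the iterates are square-integrable. Since $\mathbf z_t$ is independent of $\mathbf w_t$,

$$\mathbb Ea_t^2=2\,\mathbb EL(\mathbf w_t)\le4L(\mathbf u)+2\alpha\,\mathbb E\|\mathbf w_t-\mathbf u\|^2.$$

Therefore $\mathbb EV_n\le4nL(\mathbf u)+2\alpha n^2\mathcal E/\beta$. Also, $\mathbb E\Lambda_n\le\lambda\sqrt{\mathbb EV_n}$. For $\beta\ge2\alpha$, Theorems 1 and 2 now give an absolute constant $C_1\ge1$ such that

$$\mathcal E\le C_1\Big[L(\mathbf u)-L(\mathbf w^*)+I_n(\mathbf u)+\frac{DL(\mathbf u)}n+\frac{\alpha D}\beta\mathcal E+\lambda\epsilon\sqrt{\frac{L(\mathbf u)}n}+\lambda\epsilon\sqrt{\frac{\alpha\mathcal E}\beta}\Big].$$

Take $\beta\ge4C_1\alpha D$, which implies $\beta\ge2\alpha$ since $D\ge1$. Then $C_1\alpha D\mathcal E/\beta\le\mathcal E/4$. By Young's inequality, the last term contributes at most $\mathcal E/4+C_1^2\alpha\lambda^2\epsilon^2/\beta$. Moving both multiples of $\mathcal E$ to the left proves the theorem. □

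## VI. Conclusion

We showed that one pass of stochastic RDA for least squares learns at the statistical dimension of any convex regularizer, provided that the cumulative weight follows the square root of the accumulated squared residuals. With constant or late regularization, the same algorithm can need exponentially more examples. The analysis replaces stability by a dual certificate that moves with the noise. It relies on the squared loss, on fresh examples and on sub-Gaussian features, and we have not optimized the constants. Non-quadratic losses and repeated passes are not covered.

## Appendix

### A. Proofs of the Corollaries

*Proof of Corollary 4.* For Parts 1 and 2, let $E$ be the event $\|H^{1/2}\gamma\|_\infty>\rho/2$. Then $\mathbb P(E)\le2de^{-\rho^2/8}=(2d)^{-3}$. Since $\mathbb E\|\gamma\|^4\le3d^2$, the Cauchy–Schwarz inequality gives $\mathbb E[\|\gamma\|^2\mathbb I_E]\le1$.

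For Part 1, let $\mathcal P=\rho H^{-1/2}\partial_0r(\mathbf w^*)$. By duality,

$$\mathrm{dist}(\gamma,\mathcal P)\le\sup_{\|v\|_H\le1}\big\{\langle H^{1/2}\gamma,v\rangle+\rho\|v_J\|_1-\rho\|v_{J^c}\|_1\big\}.$$

Outside $E$, the expression in braces is at most $\frac\rho2(3\|v_J\|_1-\|v_{J^c}\|_1)\le3\rho\sqrt s/(2\phi)$. This bound applies in particular at $\gamma=0$. Hence, for every $\gamma$,

$$\mathrm{dist}(\gamma,\mathcal P)\le3\rho\sqrt s/(2\phi)+\|\gamma\|\mathbb I_E.$$

Part 1 follows, since testing a coordinate vector shows $\phi^2\le s$.

For Part 2, take $\epsilon=2\|\mathbf w^*\|_1$. Then $\partial_\epsilon r(\mathbf w^*)$ contains the unit $\ell_\infty$-ball. Thus $\delta_\rho(\mathbf w^*,\epsilon)\le\mathbb E[\|\gamma\|^2\mathbb I_E]\le1$, and Theorem 3 applies.

For Parts 3 and 4, we have

$$\delta_\rho(\mathbf w^*,0)\le\mu^{-1}\mathbb E\,\mathrm{dist}^2\big(H^{1/2}\gamma,\rho\,\partial_0r(\mathbf w^*)\big)\le\mu^{-1}\mathbb E\,\mathrm{dist}^2\big(\gamma,\rho\,\partial_0r(\mathbf w^*)\big).$$

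The second step uses Jensen's inequality and $H\preceq I$.

For the nuclear norm, let $U\Sigma V^\top$ be a compact singular value decomposition of $\mathbf w^*$. The subdifferential consists of the matrices $UV^\top+M$ with $U^\top M=0$, $MV=0$ and $\|M\|_{\rm op}\le1$. The linear conditions have codimension at most $2km$. Hence the last expectation is at most

$$2km+\rho^2k+m\,\mathbb E(\|\gamma\|_{\rm op}-2\sqrt m)_+^2\le8km,$$

by $\mathbb E\|\gamma\|_{\rm op}\le2\sqrt m$ and Gaussian concentration.

For the monotone cone, the expectation is the statistical dimension of the tangent cone at $\mathbf w^*$. This cone is a product of monotone cones, one for each constant piece. A piece of length $d_i$ contributes $\sum_{l\le d_i}1/l\le\log(ed_i)$ [2]. By concavity, the total is at most $k\log(ed/k)$. □

*Proof of Corollary 5.* We have $\|v\|_{H^{-1}}^2\le\mu^{-2}\|v\|_H^2$. By Eq. (IV.1) and the choice of $n_0$, a run of length $n'$ started at $\mathbf w\in\mathcal W$ has expected squared $H$-error at most

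$$\frac{C\sigma^2D}{n'}+\frac{n_0^2}{2n'^2}\|\mathbf w-\mathbf w^*\|_H^2.$$

After the short blocks, the expected squared error is therefore at most

$$2^{-\lfloor n/(2n_0)\rfloor}\|\mathbf w_1-\mathbf w^*\|_H^2+2C\sigma^2D/n_0.$$

Applying the first bound once more, with $n'\ge n/2\ge n_0$, proves the claim. □

### B. Proofs of the Lower Bounds

Let $T_\theta(b)=\mathrm{sign}(b)(|b|-\theta)_+$ denote soft thresholding.

*Proof of Theorem 6.* If $\Lambda_t=\lambda t$ with $\lambda\ge1/2$, take $c=1/2$. By induction, $\|G_t\|_\infty\le t/2\le\Lambda_t$ and all iterates are zero. The excess risk is then $1/8$.

In all other cases, $\Lambda_1\le1/2$ and $\Lambda_n\le n$. Take $c=1$. The case $n=1$ is immediate, so let $n\ge2$.

Let $X_j\in\{-1,1\}^n$ collect the $j$-th coordinates of $\mathbf x_1,\dots,\mathbf x_n$. The vectors $X_1,\dots,X_d$ are independent and uniform. Consider the functions

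$$g(X)=X^{(i)}T_\theta(\langle b,X\rangle),\qquad i\le n,\quad b\in[-1,1]^n,\quad\theta\in[0,n].$$

They are bounded by $n$, and are $1$-Lipschitz in $(b,\theta)$ for the $\ell_1$-norm. Put $\eta=1/(8n^3)$. The parameters $(b,\theta)$ have an $\eta/4$-net of size $(Cn^5)^{n+1}$. At each net point, Hoeffding's inequality bounds the probability of a deviation above $\eta/2$ by $2\exp(-d/(512n^8))$. Since $d\ge Cn^{10}$, with probability at least $1/2$ we have

$$\Big|\frac1d\sum_{j=1}^dg(X_j)-\mathbb Eg(X)\Big|\le\eta\quad\text{for all such }g.\tag{A.1}$$

We work on this event. Let $a_*=\max_{t<n}|a_t|$, and note that $a_*\ge|a_1|=1$. For $t<n$, the $j$-th coordinate of $\mathbf w_{t+1}$ is

$$\frac{a_*}{\beta_t}T_{\Lambda_t/a_*}(\langle b_t,X_j\rangle),\qquad b_t=-(a_1,\dots,a_t,0,\dots,0)/a_*.$$

There is an index $i<n$ with $|a_i|-\Lambda_i\ge a_*/(4n)$. Indeed, we can take a maximizer of $|a_t|$ if $a_*\ge2n$, and $i=1$ otherwise. Let $\varsigma=-\mathrm{sign}(a_i)$.

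For $q\ge0$ and any real $b$, we have $\frac12(T_\theta(b+q)-T_\theta(b-q))\ge(q-\theta)_+$. Hence, for a fresh uniform $X$, the mean of $\varsigma X^{(i)}T_{\Lambda_t/a_*}(\langle b_t,X\rangle)$ is nonnegative for every $t$. For $t=i$ it is at least $1/(4n)$. Eq. (A.1) now gives

$$\frac nd\langle\varsigma\mathbf x_i,\bar{\mathbf w}_n\rangle\ge\frac{a_*}\beta\Big(\frac1{4n^{3/2}}-n\eta\Big)\ge\frac{a_*}{8\beta n^2}.$$

Since $\|\mathbf x_i\|=\sqrt d$, it follows that $\|\bar{\mathbf w}_n\|\ge\sqrt d\,a_*/(8\beta n^3)$. On the other hand, the first coordinate satisfies $|\bar w_n^{(1)}|\le na_*/\beta$. Thus $\|\bar{\mathbf w}_n\|\ge2|\bar w_n^{(1)}|$, and

$$\|\bar{\mathbf w}_n-\mathbf w^*\|^2\ge\|\bar{\mathbf w}_n\|^2-\|\bar{\mathbf w}_n\|+1\ge3/4.$$

The excess risk is therefore at least $3/8$. □

*Proof of Proposition 7.* A gradient step changes every coordinate of the current point $\mathbf w$ by the same magnitude $q\ge0$. Call the result $v$. Its projection onto the unit $\ell_1$-ball is $T_\theta(v)$, applied coordinatewise, for some $\theta\ge0$. Therefore

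$$1\ge\sum_{j=1}^d(|v^{(j)}|-\theta)\ge d(q-\theta)-\|\mathbf w\|_1,$$

so $q-\theta\le2/d$. The absolute value of the first coordinate thus grows by at most $2/d$ per step. It stays at most $1/2$ during $n\le d/4$ steps, while the first coordinate of $\mathbf w^*$ is $1$. □
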